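# A Short Proof of a Decentralized Stability Criterion for Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the decentralized stability criterion of Pates and Mallada. The criterion concerns stable linear bus dynamics, not necessarily rational, coupled through an undirected Laplacian with nonnegative weights. It guarantees stability if every bus passes a strict positive realness test, formed from a bound on its aggregate susceptance and a common stable multiplier $h\not\equiv0$ with $sh$ positive real. The proof rests on the Cauchy–Schwarz inequality and one scalar identity. It uses no eigenvalues, matrix factorization, convex separation or loop transformation, and it yields a closed-loop gain bound that is the same for all admissible networks. A two bus example illustrates the boundary cases.

## 1. Introduction

As inverters take over from synchronous machines, the devices that regulate grid frequency become more numerous and more varied. It is therefore useful to certify stability one bus at a time. Pates and Mallada (2016, Theorem 3.2) obtained such a certificate by extending the scalar multiplier criterion of Brockett and Willems (1965) to networks. Once a multiplier is agreed, each bus needs to know only its own transfer function and the total susceptance of its lines.

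Their proof has five stages. The Laplacian is rescaled so that its spectrum lies in $[0,1]$, and is then factorized to remove its kernel. A field of values theorem for matrix products (Horn and Johnson, 1991, Theorem 1.7.6) locates the eigenvalues of the reduced loop. A separating hyperplane turns this inclusion into a family of scalar inequalities, indexed by a gain. Finally, the argument of Brockett and Willems verifies the whole family. The journal version (Pates and Mallada, 2019) follows the same route, which is the simplest earlier proof that we know.

Later work has mostly addressed richer models. Monshizadeh and Lestas (2019) give Popov-like conditions for nonlinear power flows. Siahaan et al. (2024) and Wang et al. (2026) include voltage dynamics by loop transformation. The latter apply a passivity theorem to the transformed rational system and then carry stability back to the original one. Saba and Groß (2026) include line dynamics, with a separate analysis near the origin, and Hallinan and Lestas (2026) combine quadratic constraints with a homotopy of the characteristic loci.

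Here we show that the original criterion follows by pairing the loop equation with the vector of power injections. The ingredients are classical. Pairing an output with an input is the usual proof of the passivity theorem (Desoer and Vidyasagar, 1975; see Wang et al., 2026, Appendix A, for a frequency-wise version). Using Cauchy–Schwarz at each node to offset a shortage of passivity appears in the synchronization work of Proskurnikov and Mazo (2017). Our contribution is to apply these ideas directly to the untransformed loop, where one inequality replaces the first stage above and one identity replaces the other four. We fix the model (Section 2), prove the criterion along with a gain bound (Section 3), and examine its limits on two buses (Section 4).

## 2. Input-output Model of the Grid

This section recalls the model of Pates and Mallada (2016). Let $\mathbb C_+=\{s:\operatorname{Re}s>0\}$, and let $\mathbf H_\infty$ be the Hardy space of bounded analytic functions on $\mathbb C_+$, with the supremum norm $\|\cdot\|_\infty$. We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces.

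The grid is the negative feedback loop formed by bus dynamics $P$ and network dynamics $N$.

**Assumption 2.1.** $P=\operatorname{diag}(p_1,\dots,p_n)$, and every $p_i$ belongs to $\mathbf H_\infty$.

**Assumption 2.2.** $N=\frac1sL_B$, where $L_B$ is the Laplacian with weights $B_{ik}=B_{ki}\ge0$ and $B_{ii}=0$.

The $p_i$ may contain delays, and the graph need not be connected.

### 2.1 Network Dynamics

The network turns phase angles $\theta\in\mathbb C^n$ into power injections $y=L_B\theta$. By the definition of a Laplacian, $[L_B]_{ii}=\sum_kB_{ik}$ and

$$
y_i=\sum_kB_{ik}(\theta_i-\theta_k),\qquad y^*\theta=\frac12\sum_{i,k}B_{ik}|\theta_i-\theta_k|^2. \tag{1}
$$

### 2.2 Closed-loop Dynamics

If a signal $r$ is added to the bus frequencies $-Py$, the loop equations are

$$
y=L_B\theta,\qquad r=s\theta+Py. \tag{2}
$$

A power disturbance $d$ corresponds to $r=Pd$. The transfer function from $r$ to $y$ is

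$$
T=L_B(sI+PL_B)^{-1}=N(I+PN)^{-1}.
$$

As in the original paper, the interconnection is *stable* if this inverse exists on $\mathbb C_+$ and $T\in\mathbf H_\infty^{n\times n}$. The remaining closed-loop maps $I-PT$, $I-TP$ and $P-PTP$ then lie in $\mathbf H_\infty^{n\times n}$ too. Being bounded on $\mathbb C_+$, none of the four has a pole in the closed right half plane.

## 3. A Direct Proof of the Scalable Stability Criterion

We first state and prove the criterion. We then interpret the proof and record what else it gives.

### 3.1 The Criterion and Its Proof

**Definition 3.1.** A function $g$ is *positive real* (PR) if it is analytic on $\mathbb C_+$, real on the positive real axis, and satisfies $\operatorname{Re}g\ge0$ on $\mathbb C_+$. It is *strictly positive real* (SPR) if $g(s-\epsilon)$ is PR for some $\epsilon>0$.

Read literally, this definition makes the zero function SPR, so the multiplier $h\equiv0$ would certify every system, including unstable ones (Section 4). The original paper excludes this choice tacitly, and we do so explicitly. The hypotheses are otherwise unchanged, and the bound (4) is an addition to the original conclusion.

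**Theorem 3.2** (Pates and Mallada). *Let $P$ and $N$ satisfy Assumptions 2.1 and 2.2, and let $\gamma_1,\dots,\gamma_n>0$ satisfy $[L_B]_{ii}\le1/\gamma_i$. Suppose that $h\in\mathbf H_\infty$ is not identically zero, that $sh$ is PR, and that*

$$
g_i(s):=h(s)\Big(\frac{\gamma_i}{2}s+p_i(s)\Big) \tag{3}
$$

*is SPR for every $i$. Then the interconnection of $P$ and $N$ is stable, and so has no poles with $\operatorname{Re}s\ge0$. Moreover, with $m(s):=\min_i\operatorname{Re}g_i(s)$,*

$$
\|T(s)\|\le\frac{|h(s)|}{m(s)}\qquad\text{for all }s\in\mathbb C_+. \tag{4}
$$

*Proof.* First, $m$ is continuous and positive on $\operatorname{Re}s\ge0$. Indeed, $\operatorname{Re}g_i$ is harmonic and nonnegative on a half plane $\operatorname{Re}s>-\epsilon$. If it had a zero there, the minimum principle would make $g_i$ an imaginary constant, hence zero because $g_i(1)$ is real. But neither analytic factor in (3) vanishes identically, since $h\not\equiv0$ and $p_i$ is bounded.

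Now fix $s\in\mathbb C_+$, take any $\theta\in\mathbb C^n$, and define $y$ and $r$ by (2). By Cauchy–Schwarz and $\gamma_i\sum_kB_{ik}\le1$,

$$
\gamma_i|y_i|^2=\gamma_i\Big|\sum_kB_{ik}(\theta_i-\theta_k)\Big|^2\le\sum_kB_{ik}|\theta_i-\theta_k|^2.
$$

Summing over $i$ and using (1) gives

$$
\sigma:=y^*\theta-\sum_i\frac{\gamma_i}{2}|y_i|^2\ \ge\ 0. \tag{5}
$$

Multiplying $r=s\theta+Py$ on the left by $hy^*$ gives the identity

$$
h\,y^*r=sh\,\sigma+\sum_ig_i|y_i|^2. \tag{6}
$$

Since $\operatorname{Re}(sh)\ge0$, taking real parts yields

$$
m(s)\,\|y\|^2\le|h(s)|\,\|y\|\,\|r\|. \tag{7}
$$

If $r=0$, then $y=0$ by (7), and $\theta=0$ by (2). So the matrix $sI+PL_B$, which maps $\theta$ to $r$, is invertible. Hence $T$ is analytic on $\mathbb C_+$ and $y=Tr$, and (7) gives (4).

By (4), $T$ is bounded on bounded subsets of $\mathbb C_+$. Also $T=N(I+PN)^{-1}\to0$ as $|s|\to\infty$, because $N\to0$ and $P$ is bounded. Therefore $T\in\mathbf H_\infty^{n\times n}$. $\square$

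### 3.2 An Energy Interpretation

Up to a constant factor, $y^*\theta$ is the energy stored in the lines. Divide the energy of each line equally between its two ends. The Cauchy–Schwarz step says that the share of bus $i$ is at least $\frac{\gamma_i}{2}|y_i|^2$, which is why the bus may add $\frac{\gamma_i}{2}s$ to its dynamics in (3). The unclaimed energy is $\sigma$, and positive realness of $sh$ ensures that it enters (6) with the right sign. This one number does the work of the range of gains in the earlier proof.

The kernel of $L_B$ needs no attention either. It makes $sI+PL_B$ singular at $s=0$, so a proof that bounds the inverse of this matrix must first remove the kernel. Inequality (7) bounds only the injections $y$, which the kernel does not affect.

The same identity gives a bound that is uniform over networks.

**Corollary 3.3.** *Under the hypotheses of Theorem 3.2, let $R=\max_i2(1+\|p_i\|_\infty)/\gamma_i$, and let $\delta>0$ be the minimum of $m$ on $\{\operatorname{Re}s\ge0,\ |s|\le R\}$. Then*

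$$
\|T\|_\infty\le\max\{1,\ \|h\|_\infty/\delta\}.
$$

*Proof.* For $|s|\le R$, use (4). For $|s|>R$, repeat (6) with the number $\bar s/|s|$ in place of $h(s)$. Taking real parts gives

$$
\|y\|\,\|r\|\ge|s|\sigma+\sum_i\Big(\frac{\gamma_i}{2}|s|-\|p_i\|_\infty\Big)|y_i|^2\ge\|y\|^2,
$$

so $\|T(s)\|\le1$. $\square$

In particular, if the pairs $(p_i,\gamma_i)$ are drawn from a fixed finite list that passes the test with one multiplier, a single bound holds for admissible networks of every size.

**Remark 1.** The argument also proves the variant in Pates and Mallada (2019, Theorem 1). There $L_B$ is replaced by any real symmetric $L$ with $0\preceq L\preceq I$. The hypotheses supply a bounded PR function $\tilde h$ such that each $g_i=\tilde h\,(1+p_i/s)$ is bounded, with $\operatorname{Re}g_i\ge\epsilon>0$ on $\mathbb C_+$. They also require $p_i(0)\ne0$, where we read $p_i(0)$ as the limit from $\mathbb C_+$.

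Take $\gamma_i=2$ and $h=\tilde h/s$. Then (5) becomes $\theta^*(L-L^2)\theta\ge0$, which holds, and (6) and (7) give $\|T(s)\|\le|h(s)|/\epsilon$ as before. The function $h$ is bounded away from the origin because $\tilde h$ is bounded, and near the origin because $h=g_1/(s+p_1)$. Hence $T\in\mathbf H_\infty^{n\times n}$.

## 4. Stability Analysis of a Two Bus Network

To see the limits of Theorem 3.2, join two buses by a line of susceptance $B>0$, and give both the dynamics

$$
p(s)=\frac{1-s}{1+s},
$$

the first order Padé approximation of the delay $e^{-2s}$. Since $L_B^2=2BL_B$,

$$
T(s)=\frac{L_B}{s+2Bp(s)}=\frac{s+1}{s^2+(1-2B)s+2B}\,L_B.
$$

The network is therefore stable exactly when $B<\frac12$. At $B=\frac12$ it has poles at $\pm j$. With $\gamma_1=\gamma_2=2$ and $h\equiv0$ this unstable network meets all the other hypotheses, so the zero multiplier has to be excluded.

Now take $\gamma_1=\gamma_2=\gamma>2$, put $\kappa=2/\gamma\in(0,1)$, and choose

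$$
h(s)=\frac{\kappa}{s^2+(1-\kappa)s+\kappa}\in\mathbf H_\infty.
$$

The function $sh=\kappa/(s+1-\kappa+\kappa/s)$ is PR, because its denominator has positive real part on $\mathbb C_+$. Substituting into (3) gives $g_i=1/(s+1)$, which is SPR. The theorem thus certifies every $B\le1/\gamma$, and letting $\gamma$ decrease to $2$ recovers the whole stable range. It follows that the bound $1/\gamma_i$ cannot be replaced by $c/\gamma_i$ for any $c>1$, since $\gamma=2c$ would then certify $B=\frac12$. For a different sharpness result, see Pates and Mallada (2019, Theorem 3).

The example also shows what is gained by leaving the loop untransformed. To apply a passivity theorem, one would put $\Gamma=\operatorname{diag}(\gamma_i/2)$ and pass to the loop formed by $\operatorname{diag}(g_i)$ and $(sh)^{-1}L_B(I-\Gamma L_B)^{-1}$. At the admissible value $B=1/\gamma$ the matrix $I-\Gamma L_B$ is singular, so this transformed network does not exist. In the proof above, that case is simply $\sigma=0$.
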